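# Are Barren Plateaus Only a Precision Problem? An Exact-Arithmetic Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized quantum circuit has a *barren plateau* when the variance $\sigma^2$ of its objective over random parameters is exponentially small. The standard argument that such circuits cannot be trained rests on measurement noise, and does not apply to an optimizer that computes exactly. We study what a plateau implies without noise. First, on every circuit with $M$ independent rotation angles, exact gradient methods need total step size $\Omega(1/(M\sigma))$, and this is tight up to a constant. Second, if an $n$-qubit circuit ends in a random unitary conditioned on a perfect solution existing, then for every local Hamiltonian, every optimizer needs $2^{n/4}/\mathrm{poly}(n)$ exact evaluations. Third, we settle whether a plateau persists under warm starts of constant width, as Mhiri et al. suggested. It can disappear entirely, even with a single-qubit observable. For fidelity objectives of polynomial-size circuits it persists in weakened form, with variance $\exp(-\Omega(n/\log n))$, and this rate is optimal.

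## 1 Introduction

Quantum neural networks and variational eigensolvers are trained by adjusting the rotation angles of a circuit. Their best-known obstacle is the *barren plateau* [1, 2]: at a random initialization, the objective and its gradient have variance exponentially small in the number of qubits.

The step from small variance to slow training is normally made through precision. Polynomially many measurements cannot resolve an exponentially small signal, so the optimizer sees only noise [3–6]. This reasoning does not cover exact gradients, such as those of a classical simulation. A small initial gradient might grow quickly, and an optimizer is free to rescale it. It has been argued that small updates should be distinguished from a failure to train [7], and in classical learning, high-precision gradients are known to evade statistical query lower bounds [8]. This leaves the question:

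<p align="center"><b><i>does a barren plateau obstruct training when arithmetic is exact?</i></b></p>

Our starting point is an idea of Razin et al. [9], who studied reward models for language model alignment. They observed that a vanishing gradient alone gives a poor bound on training time. Low reward variance gives a strong one, because it also suppresses the higher derivatives through which the gradient could grow. We carry this idea over to circuits, where the variance is taken over parameters. It yields a tight bound on the training time of exact gradient methods (Section 3.2).

We then examine the two ways around that bound. One is to take exponentially large steps, or to abandon gradients. This succeeds on some plateaus, but we prove that no optimizer succeeds on scrambling circuits (Section 3.3). The other is a warm start. Mhiri et al. [10] suggested that a plateau on the whole parameter space forces one on every patch of constant width. We disprove this, and find the sharp statement that replaces it for fidelity objectives (Section 3.4).

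## 2 Preliminaries

Let $D=2^n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.1 Variational Circuits

A circuit with parameters $\theta\in\mathbb R^M$ prepares the state
$$\psi(\theta)=W_M e^{-i\theta_MP_M/2}\cdots W_1e^{-i\theta_1P_1/2}W_0|0^n\rangle .$$
The $W_j$ are arbitrary fixed unitaries. Each $P_j$ is Hermitian with $P_j^2=I$, for example a Pauli string. Given a Hermitian observable with $\|H\|\le1$, the goal is to maximize
$$L(\theta)=\psi(\theta)^\dagger H\psi(\theta).$$
Replacing $H$ by $-H$ gives energy minimization. If $H$ is a rank-one projector, $L$ is a *fidelity objective*. In all cases, $L$ is a trigonometric polynomial of degree at most one in each angle. We assume it is not constant.

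### 2.2 Objective Variance

**Definition 1.** The *patch* with center $\theta^\circ$ and half-width $r\in(0,\pi]$ is the uniform distribution $\nu$ on $\theta^\circ+[-r,r]^M$. Its *objective variance* is $\sigma_\nu^2=\mathrm{Var}_\nu L$. When $r=\pi$, we speak of *uniform initialization* and write $\sigma^2$. A family of circuits has a *barren plateau* if $\sigma=e^{-\Omega(n)}$.

For polynomial $M$, this agrees with the definition through gradients [11].

## 3 Theory: What a Plateau Implies Without Noise

Section 3.1 describes the optimizers. Sections 3.2 to 3.4 give abridged theorems and proof sketches. Full statements are in Appendix A and proofs are in Appendix B.

### 3.1 Technical Setting

**Gradient methods.** A gradient method is any iteration
$$\theta_{t+1}=\theta_t+\sum_{s\le t}A_{t,s}\nabla L(\theta_s).$$
The matrices $A_{t,s}$ may depend on anything, including the entire landscape. The *total step size* is the sum of $\|A_{t,s}\|$ over the updates made so far. This covers momentum, line search and preconditioning. For instance, a step of Adam with learning rate $\eta$ and stabilizer $\epsilon$ contributes at most $\eta/\epsilon$. For gradient flow, $\dot\theta=\nabla L(\theta)$, total step size means elapsed time.

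**Arbitrary optimizers.** Suppose $L(\theta)=\psi(\theta)^\dagger K\psi(\theta)$, where $\psi(\cdot)$ is known and $K$ is not. An optimizer with $Q$ *probes* adaptively chooses $x_1,\dots,x_Q\in\mathbb C^D$. After each choice, it learns exactly all numbers $x_i^\dagger Kx_j$ among the vectors chosen so far. Its computation is unrestricted, and the state $\psi(\hat\theta)$ at its output counts as a probe.

A value of $L$ costs one probe. A gradient costs $M+1$, and all derivatives up to order $k$ at a point cost $\binom{M+k}{k}$.

### 3.2 Low Variance Slows Down Exact Gradient Methods

The Hessian of $L$ can have norm $M$. Smoothness therefore allows the gradient to grow like $e^{Mt}$, and gives an escape time of only about $\log(1/\sigma)/M$. The true bound is exponentially larger.

**Theorem 1** (abridged version of Theorem 4)**.** *Initialize any circuit from a patch $\nu$ of half-width $r$. With probability $0.99$, every gradient method needs total step size*
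$$\Omega\!\left(\frac{r^2}{M\sigma_\nu}\right)$$
*to change $L$ by more than $C\sigma_\nu$. For uniform initialization, this is tight up to an absolute constant.*

*Proof sketch (full proof in Appendix B.1).* The tensor of $k$th derivatives has root-mean-square norm at most $(C\sqrt M/r)^k\sigma_\nu$. Summing the Taylor series bounds the gradient on a whole ball around the initialization, and the optimizer must cross this ball. For tightness, we build a product objective whose factors align one after another, each accelerating the rest. ∎

### 3.3 On Scrambling Circuits, No Optimizer Escapes

Theorem 1 cannot extend to all optimizers on all circuits. The objective $\prod_{j\le n}\cos^2(\theta_j/2)$ has a barren plateau [12], yet exact coordinate maximization solves it with $3n$ evaluations.

Plateaus were first derived for a different kind of circuit, one that behaves like a random unitary [1]. To model this, we append a Haar-random unitary $V$ to the circuit. On its own this would typically leave no good parameters to find. We therefore condition $V$ on mapping $\psi(\theta^*)$ to a top eigenvector of $H$, where $\theta^*$ is hidden and uniformly random.

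**Theorem 2** (abridged version of Theorem 5)**.** *Suppose the circuit begins with a $Y$-rotation on each qubit. Let $H$ be a combination of $\mathrm{poly}(n)$ distinct non-identity Pauli strings, with coefficients summing to one in absolute value. In the model above, $\max L=\lambda_{\max}(H)$. Nevertheless, every optimizer needs $2^{n/4}/\mathrm{poly}(n)$ probes to reach $L>2^{-n/4}$ with constant probability.*

*Proof sketch (full proof in Appendix B.2).* While the span of the probes has small overlap with $\psi(\theta^*)$, each new exact answer is close in total variation to a fresh Gaussian. Its variance is the plateau variance $\mathrm{tr}H^2/D^2$. Such answers reveal nothing about $\theta^*$, so the overlap stays small. In effect, the landscape supplies its own noise. ∎

### 3.4 Whether a Warm Start Helps Depends on the Observable

Sufficiently narrow patches around a point of curvature have inverse-polynomial variance [10]. Based on numerics and a partial upper bound, the same work suggests that a barren plateau forces exponentially small gradients on *every* patch of constant width. Comparing volumes gives $\sigma_\nu^2\le(\pi/r)^M\sigma^2$. For fixed $r<\pi$, this is useful only when $M=O(\log(1/\sigma))$, and even then only for large enough $r$.

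**Theorem 3** (abridged version of Theorem 6)**.** *Consider circuits with a barren plateau and $M=\mathrm{poly}(n)$.*

- ***Fidelity objectives stay flat.*** *Every patch, including one centered at an optimum, has $\sigma_\nu^2\le Cr^{-2}\exp(-\Omega(r^2n/\log n))$. If $M=O(n)$, the factor $\log n$ can be removed. In general it cannot.*
- ***Local observables need not.*** *For every fixed $r<\pi$, there is a polynomial-size circuit with a single-qubit observable whose variance on a patch of half-width $r$ is $\Omega(1)$. From that patch, gradient flow nearly reaches the optimum in time $O(n^2)$.*

*Proof sketch (full proof in Appendix B.3).* Expand $(L-\mathbb EL)^2$ in Fourier modes. The modes involving few angles are small because $\sigma$ is small. Those involving many angles are damped by averaging over the patch, and their total contribution is controlled by $\|H\|_F$. When $\|H\|_F$ is large, a threshold gate can make the objective insensitive to angle errors of constant size. ∎

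Together, Theorems 1 and 3 show that gradient methods need superpolynomial total step size on a barren fidelity objective whenever $r=\omega(\log n/\sqrt n)$.

## 4 Related Work

**Plateaus and finite precision.** Exponential costs are known for optimizers with finitely many measurements [3, 6] and in statistical query models with a positive tolerance [4, 5]. These bounds become vacuous at zero tolerance. Cerezo and Coles [13] showed that individual higher-order derivatives are small at a random point, and concluded that they are expensive to estimate. The lower bound in Theorem 1 is a short step from this, once all orders are controlled together. To our knowledge, neither that time bound nor its tightness has been stated before.

**Noiseless training.** Training is NP-hard in the worst case [14], poor local minima can dominate the landscape [4], and gradient flow converges under sufficient overparameterization [15]. Holmes et al. [16] proved that learning a scrambler produces a plateau. None of these works bounds the number of exact evaluations needed on solvable instances. Our conditioning of $V$ resembles that of random peaked circuits [17].

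**Warm starts.** Existing positive guarantees typically use widths that shrink with the size or depth of the circuit [10, 18]. Theorem 3 concerns the constant-width regime. Splitting Fourier modes by weight is borrowed from the simulation of noisy circuits [19, 20].

**Query lower bounds.** Tracking the overlap of adaptive queries with a planted vector follows work on principal component analysis [21]. Fixed corners of unitarily invariant matrices are known to be approximately Gaussian [22]. Exact adaptive answers call for a conditional statement in total variation, which we obtain using Stein's method on the sphere, as in [23].

**Variance in policy gradient.** In [9], variance is taken over the outputs of one policy and obeys a differential inequality along the trajectory. That inequality is specific to softmax policies. We use the principle behind it: the quantity that makes the gradient small also prevents it from growing.

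## 5 Conclusion

Barren plateaus obstruct training even without noise. They force exponential total step size on every circuit with polynomially many angles, and exponentially many exact evaluations on scrambling circuits. Whether they survive a warm start depends on the observable as well as on $\sigma$.

### 5.1 Limitations and Future Work

**Efficient scramblers.** Theorem 2 is a query bound, and it uses a Haar-random gate, which has no small circuit. It does not establish hardness for a known polynomial-size circuit. We have not optimized the exponent $1/4$.

**Shared angles.** Theorems 1 and 3 assume that each angle enters one rotation. Circuits that share angles, such as QAOA, need a separate analysis.

**Typical circuits.** The counterexample in Theorem 3 is engineered. The suggestion of [10] may well hold for particular architectures.

## References

[1] J. McClean, S. Boixo, V. Smelyanskiy, R. Babbush, H. Neven. Barren plateaus in quantum neural network training landscapes. *Nat. Commun.*, 2018.

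[2] M. Larocca et al. Barren plateaus in variational quantum computing. *Nat. Rev. Phys.*, 2025.

[3] A. Arrasmith, M. Cerezo, P. Czarnik, L. Cincio, P. Coles. Effect of barren plateaus on gradient-free optimization. *Quantum*, 2021.

[4] E. Anschuetz, B. Kiani. Quantum variational algorithms are swamped with traps. *Nat. Commun.*, 2022.

[5] A. Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. arXiv, 2023.

[6] R. Aghaei Saem, B. Tafreshi, Z. Holmes, S. Thanasilp. Pitfalls when tackling the exponential concentration of parameterized quantum models. arXiv, 2025.

[7] J. Liu, Z. Lin, L. Jiang. Laziness, barren plateau, and noises in machine learning. *Mach. Learn.: Sci. Technol.*, 2024.

[8] E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

[9] N. Razin, Z. Wang, H. Strauss, S. Wei, J. D. Lee, S. Arora. What makes a reward model a good teacher? An optimization perspective. *NeurIPS*, 2025.

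[10] H. Mhiri et al. A unifying account of warm start guarantees for patches of quantum landscapes. arXiv, 2025.

[11] A. Arrasmith, Z. Holmes, M. Cerezo, P. Coles. Equivalence of quantum barren plateaus to cost concentration and narrow gorges. *Quantum Sci. Technol.*, 2022.

[12] M. Cerezo, A. Sone, T. Volkoff, L. Cincio, P. Coles. Cost function dependent barren plateaus in shallow parametrized quantum circuits. *Nat. Commun.*, 2021.

[13] M. Cerezo, P. Coles. Higher order derivatives of quantum neural networks with barren plateaus. *Quantum Sci. Technol.*, 2021.

[14] L. Bittel, M. Kliesch. Training variational quantum algorithms is NP-hard. *Phys. Rev. Lett.*, 2021.

[15] X. You, S. Chakrabarti, X. Wu. A convergence theory for over-parameterized variational quantum eigensolvers. arXiv, 2022.

[16] Z. Holmes et al. Barren plateaus preclude learning scramblers. *Phys. Rev. Lett.*, 2021.

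[17] S. Aaronson, Y. Zhang. On verifiable quantum advantage with peaked circuit sampling. arXiv, 2024.

[18] K. Zhang, L. Liu, M.-H. Hsieh, D. Tao. Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits. *NeurIPS*, 2022.

[19] D. Aharonov, X. Gao, Z. Landau, Y. Liu, U. Vazirani. A polynomial-time classical algorithm for noisy random circuit sampling. *STOC*, 2023.

[20] E. Fontana, M. Rudolph, R. Duncan, I. Rungger, C. Cîrstoiu. Classical simulations of noisy variational quantum circuits. arXiv, 2023.

[21] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[22] E. Meckes, M. Meckes. Random matrices with prescribed eigenvalues and expectation values for random quantum states. *Trans. AMS*, 2020.

[23] E. Meckes. On the approximate normality of eigenfunctions of the Laplacian. *Trans. AMS*, 2009.

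[24] P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré*, 1987.

## A Detailed Statements of the Results

For $x$ uniform on $[-r,r]$, define
$$b_r^2=\max\left\{\frac{\mathbb E\sin^2x}{\mathrm{Var}\cos x},\ \frac{\mathbb E\cos^2x}{\mathbb E\sin^2x}\right\}.$$
Then $b_\pi=1$. After multiplication by $r^2$, both ratios are continuous on $(0,\pi]$, with limits $15$ and $3$ at zero. Hence $b_r\le C/r$.

**Theorem 4.**

*(a) Let $\theta_0$ be drawn from a patch $\nu$ of half-width $r$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all gradient methods. Every point $\theta$ reached with total step size at most*
$$\frac{\sqrt\delta}{e\,b_r^2M\sigma_\nu}$$
*satisfies $|L(\theta)-L(\theta_0)|\le e\sigma_\nu/\sqrt\delta$.*

*(b) For all $n\ge1$ and $M\ge2n^2$, there is an $n$-qubit circuit with $M$ angles such that $L\ge0$, $\sigma=\exp(-\Theta(n^{1/3}))$ and $\mathbb EL=\Theta(\sigma)$. From uniform initialization, with probability at least $0.9$, gradient flow reaches $L\ge1/2$ by time $C/(M\sigma)$.*

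**Theorem 5.** *Let $H\ne0$ be traceless with $\|H\|\le1$. Let $v$ be a unit top eigenvector of $H$, and put $h^2=\mathrm{tr}H^2/D$. Let $\theta^*$ have any distribution, and set*
$$\psi_*=\psi(\theta^*),\qquad \kappa=D\,\|\mathbb E\psi_*\psi_*^\dagger\|.$$
*Given $\theta^*$, draw $V$ uniformly among the unitaries with $V\psi_*=v$, and let $K=V^\dagger HV$. Then every optimizer with $Q$ probes, possibly randomized and knowing everything except $(\theta^*,V)$, satisfies*
$$\Pr\big[|L(\hat\theta)|>D^{-1/4}\big]\le C(\kappa+h^{-2})\,Q\,D^{-1/4}.$$

To deduce Theorem 2, note that a first layer of uniform $Y$-rotations makes the average state $I/D$. Later gates preserve this average, so $\kappa=1$. If $H$ has $m$ Pauli terms, normalized as in Theorem 2, then $h^2\ge1/m$ by Cauchy–Schwarz.

**Theorem 6.**

*(a) Suppose $\ell=\log(\|H\|_F/\sigma)>0$. For every circuit and every patch of half-width $r<\pi$,*
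$$\sigma_\nu^2\le\frac{C\|H\|_F^2}{r^2}\exp\left(-\frac{r^2\ell}{12\log(8+8M/\ell)}\right).$$

*(b) Let $k\ge2$ be a power of two. There is a fidelity objective with $n=k\log_2k$, $M=k^2$ and $\sigma^2\le2^{-n}$ for which the following holds. For every $r\le\pi/4$, the patch centered at its optimum $0$ has*
$$\sigma_\nu^2\ge c\,r^4k^{-2}e^{-4r^2k}.$$
*From every point of this patch, gradient flow reaches $L\ge1/2$ by time $k\log(4k)\,e^{2r^2k}$.*

*(c) Fix $r\in(0,\pi)$. There is a family of polynomial-size circuits with $M\le n$, a single-qubit observable, $L(0)=\max L=1$ and $\sigma=e^{-\Omega_r(n)}$ for which the following holds. On the patch of half-width $r$ centered at $0$, $L$ converges in distribution to a nonconstant random variable in $(0,1)$. For every $\delta>0$ and all large $n$, gradient flow from this patch reaches $L\ge1-\delta$ in time $O_{r,\delta}(n^2)$ with probability at least $1-\delta$.*

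## B Deferred Proofs

### B.1 Proof of Theorem 4

**Lemma 1.** *Let $R=1/(b_r\sqrt M)$. Then*
$$\Big(\mathbb E_{\theta\sim\nu}\sup_{|x|\le R}|\nabla L(\theta+x)|^2\Big)^{1/2}\le e\sigma_\nu/R .$$

*Proof.* Let $g(x)=\alpha+\beta\cos x+\gamma\sin x$, with $x$ uniform on $[-r,r]$. Even and odd functions are orthogonal, so
$$\mathbb E(g')^2=\beta^2\mathbb E\sin^2x+\gamma^2\mathbb E\cos^2x\le b_r^2\big(\beta^2\mathrm{Var}\cos x+\gamma^2\mathbb E\sin^2x\big)\le b_r^2\,\mathbb Eg^2 .$$
By Fubini, $\mathbb E_\nu(\partial_jg)^2\le b_r^2\,\mathbb E_\nu g^2$ for every trigonometric polynomial $g$ of degree at most one in each angle. This class is closed under differentiation. Applying the inequality $k$ times to $L-\mathbb E_\nu L$, and summing over the $M^k$ index tuples, gives
$$\mathbb E_\nu\|\nabla^kL\|_F^2\le R^{-2k}\sigma_\nu^2\qquad(k\ge1).$$
Since $L$ is entire,
$$\sup_{|x|\le R}|\nabla L(\theta+x)|\le\sum_{k\ge0}\frac{R^k}{k!}\|\nabla^{k+1}L(\theta)\|_F .$$
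Minkowski's inequality completes the proof. ∎

**Proof of (a).** By Markov's inequality, with probability at least $1-\delta$ we have $|\nabla L|\le g_*:=e\sigma_\nu/(R\sqrt\delta)$ on the ball of radius $R$ around $\theta_0$. While all earlier iterates lie in this ball, the displacement is at most $g_*$ times the total step size. By induction, or by continuity for the flow, the trajectory stays in the ball up to total step size $R/g_*$. This is the stated quantity. Within the ball, $|L-L(\theta_0)|\le g_*R$. ∎

**Proof of (b).** Apply $k_j$ consecutive $Y$-rotations to qubit $j$. Here $k_j=\lfloor M/(2j^2)\rfloor$ for $j\ge2$, and qubit 1 receives the remaining rotations. Then $k_j\ge M/(4j^2)$ for all $j$.

Let $\varepsilon_j=j^{-2/3}/2$ and $H=\bigotimes_j(I+\varepsilon_jZ)/(1+\varepsilon_j)$. Write $\phi_j$ for the sum of the angles on qubit $j$, reduced to $(-\pi,\pi]$. Then
$$L=\prod_j\frac{1+\varepsilon_j\cos\phi_j}{1+\varepsilon_j}.$$
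Initially the $\phi_j$ are independent and uniform. Since $\sum_j\varepsilon_j^2$ is bounded,
$$\mu:=\mathbb EL=\prod_j(1+\varepsilon_j)^{-1}=e^{-\Theta(n^{1/3})},\qquad \sigma^2=\mu^2\Big(\prod_j(1+\varepsilon_j^2/2)-1\Big)=\Theta(\mu^2).$$

Change time by $du=(M/12)L\,dt$. The flow decouples:
$$\frac{d\phi_j}{du}=-\frac{12k_j\varepsilon_j}{M}\cdot\frac{\sin\phi_j}{1+\varepsilon_j\cos\phi_j}.$$
Thus the $\phi_j(u)$ are independent for each fixed $u$, and $\frac d{du}\log|\tan(\phi_j/2)|\le-j^{-3}$. We have $1-\cos\phi\le2|\tan(\phi/2)|^{1/2}$, and $\mathbb E|\tan(\phi_j(0)/2)|^{1/2}=\sqrt2$. Therefore
$$\mathbb E[1-\cos\phi_j(u)]\le3e^{-u/(2j^3)}.\tag{1}$$

At $u_*=2n^3\log(200n)$, this gives $\mathbb E[1-L]\le\sum_j\mathbb E[1-\cos\phi_j]\le0.015$. So $L(u_*)\ge1/2$ with probability at least $0.97$.

It remains to bound the original time $t_*$ corresponding to $u_*$. By monotonicity, $\mathbb E\cos\phi_j(u)\ge0$ for all $j$. By (1), it is at least $1/2$ for $j\le J(u):=\min\{n,\lfloor(u/4)^{1/3}\rfloor\}$. Using independence and $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$,
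$$\mathbb E\frac1{L(u)}\le\frac1\mu\exp\Big(2\sum_j\varepsilon_j^2-\frac12\sum_{j\le J(u)}\varepsilon_j\Big)\le\frac C\mu e^{-J(u)^{1/3}/4}.$$
Consequently,
$$\mathbb Et_*=\frac{12}M\int_0^{u_*}\mathbb E\frac1{L(u)}\,du\le\frac C{M\mu}\big(1+u_*e^{-n^{1/3}/4}\big)\le\frac{C}{M\sigma}.$$
Markov's inequality finishes the proof. ∎

### B.2 Proof of Theorem 5

We use three standard facts. In the first two, $w$ is uniform on the unit sphere of $\mathbb C^N$.

- **(F1)** $\mathbb Eww^\dagger=I/N$, and $\mathrm{Var}(w^\dagger Jw)\le\|J\|^2/N$ for Hermitian $J$.
- **(F2)** For $k\le N/4$, the projection of $w$ on a fixed $k$-dimensional subspace is within $Ck/N$ in total variation of the circular Gaussian with covariance $I/N$ [24].
- **(F3)** For real or circular complex Gaussians, $\mathrm{TV}(\mathcal N(m,\Sigma),\mathcal N(0,\tau^2I))\le C(|m|/\tau+\|\Sigma/\tau^2-I\|_F)$. This follows from Pinsker's inequality.

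**Lemma 2.** *Let $B$ be traceless Hermitian with $\|B\|\le2$, and let $|b|\le2$. For $F=w^\dagger Bw+\mathrm{Re}(b^\dagger w)$ and $\tau>0$,*
$$\mathrm{TV}\big(F,\mathcal N(0,\tau^2)\big)\le\frac{C}{N\tau^2}\Big(\Big|N\tau^2-\frac{\mathrm{tr}B^2}N\Big|+N^{-1/2}+|b|\Big).$$

*Proof.* The functions $F_2=w^\dagger Bw$ and $F_1=\mathrm{Re}(b^\dagger w)$ are eigenfunctions of the negative spherical Laplacian, with eigenvalues $4N$ and $2N-1$. Integration by parts gives $\mathbb E[F\varphi(F)]=\mathbb E[\Gamma\varphi'(F)]$ for $\varphi\in C^1$, where
$$\Gamma=\Big\langle\nabla F,\ \frac{\nabla F_2}{4N}+\frac{\nabla F_1}{2N-1}\Big\rangle .$$
Stein's bound states that the distance in question is at most $2\tau^{-2}\sup_{|\varphi'|\le1}|\mathbb E[\tau^2\varphi'(F)-F\varphi(F)]|$. It is therefore at most $2\tau^{-2}\mathbb E|\tau^2-\Gamma|$.

Since $|\nabla F_2|^2=4(w^\dagger B^2w-F_2^2)$ and $|\nabla F_1|\le|b|$, we have $N\Gamma=w^\dagger B^2w-F_2^2+O(|b|)$. Now apply (F1) to $B^2$ and $B$. ∎

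**Setup.** Put $\zeta=D^{-1/4}$. We may assume $Q\zeta/h^2\le c$, as the claim is otherwise trivial. In particular, $\zeta$ is small, $Q\le1/\zeta$ and $Q/D\le\zeta^3$.

Condition on the optimizer's random seed. By Gram–Schmidt and padding, we may assume its probes are orthonormal vectors $e_1,\dots,e_Q$ whose span contains $\psi(\hat\theta)$. Write
$$u_t=Ve_t,\qquad a_t=e_t^\dagger\psi_* .$$
The $t$th answer is $(u_i^\dagger Hu_t)_{i\le t}$. Define the *ideal law* of this answer to have independent centered Gaussian entries of variance $h^2/D$, circular complex for $i<t$ and real for $i=t$.

Let $\mathcal F_t$ be generated by $\theta^*,u_1,\dots,u_{t-1}$. It determines $e_1,\dots,e_t$, and hence the event
$$G_t=\Big\{\sum_{i\le t}|a_i|^2\le\zeta^3\Big\}.$$
We will show that on $G_t$, the conditional law of the $t$th answer is close on average to the ideal law.

**Step 1: The law of $u_t$.** By induction and invariance of Haar measure, given $\mathcal F_t$, the matrix $V$ is uniform among the unitaries with $V\psi_*=v$ and $Ve_i=u_i$ for $i<t$.

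Work on $G_t$. Let $U$ have columns $u_1,\dots,u_{t-1}$, let $a=(a_i)_{i<t}=U^\dagger v$, and put $v_\perp=v-Ua$. Then $|v_\perp|^2\ge1/2$. Let $\Pi$ be the projector onto the orthogonal complement of $v,u_1,\dots,u_{t-1}$. It has rank $D-t$. Projecting $e_t$ on the span of $\psi_*,e_1,\dots,e_{t-1}$ shows that
$$u_t=p+\beta w,\qquad p=\bar a_t\,v_\perp/|v_\perp|^2,\qquad\beta^2=1-|p|^2,\tag{2}$$
where $w$ is uniform on the unit sphere of the range of $\Pi$.

Since $Hv=\lambda v$ with $|\lambda|\le1$, we have $U^\dagger Hv_\perp=\lambda a-U^\dagger HUa$. Hence
$$|p|^2\le2|a_t|^2,\qquad|U^\dagger Hv_\perp|\le2\zeta^{3/2},\qquad|U^\dagger Hp|\le4\zeta^3 .\tag{3}$$

**Step 2: The covariance.** Let $J$ be traceless Hermitian with $\|J\|\le1$. Then $|\mathrm{tr}\,\Pi J|\le t$. By (2), (3) and (F1), on $G_t$,
$$\mathbb E\Big[\sum_{i\le t}|u_i^\dagger Ju_t|^2\,\Big|\,\mathcal F_t\Big]\le C\big(|a_t|^2+Q/D\big).$$
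The events $G_t$ decrease, and $\sum_t\mathbf 1_{G_t}|a_t|^2\le\zeta^3$. Summing over the steps before $t$ therefore gives
$$\mathbb E\big[\mathbf 1_{G_t}\|U^\dagger JU\|_F^2\big]\le C(\zeta^3+Q^2/D)\le C\zeta^2.\tag{4}$$

Set $\Sigma=U^\dagger H\Pi HU$ and $\Delta_t=\|\Sigma-h^2I\|_F$. Since $I-\Pi=UU^\dagger+v_\perp v_\perp^\dagger/|v_\perp|^2$,
$$\Sigma-h^2I=U^\dagger(H^2-h^2I)U-(U^\dagger HU)^2-\frac{U^\dagger Hv_\perp v_\perp^\dagger HU}{|v_\perp|^2}.$$
Apply (4) with $J=H^2-h^2I$ and $J=H$, and use (3) for the last term. This yields
$$\mathbb E[\mathbf 1_{G_t}\Delta_t]\le C\zeta .\tag{5}$$

**Step 3: The off-diagonal entries.** Condition on $\mathcal F_t$, and assume $G_t$ and $\Delta_t\le h^2/2$. The range of $\Pi HU$ then has dimension $t-1$. Let $y$ be the projection of $w$ on this range, and write $w=y+\sqrt{1-|y|^2}\,w'$. The vector $w'$ is independent of $y$, and is uniform on the unit sphere of a subspace $\mathcal Z$ of dimension $N=D-2t+1$.

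The off-diagonal entries of the answer equal $U^\dagger Hp+\beta U^\dagger Hy$, which is a function of $y$. By (F2), their law is within $CQ/D$ of the Gaussian with mean $U^\dagger Hp$ and covariance $\beta^2\Sigma/(D-t)$. By (F3) and (3), their distance from the ideal law is at most
$$C\Big(\frac QD+\frac{\zeta^3\sqrt D}{h}+\frac{\Delta_t}{h^2}+\sqrt Q\,\zeta^3\Big)\le\frac{C(\zeta+\Delta_t)}{h^2}.$$

**Step 4: The diagonal entry.** Condition also on $y$. Write $u_t=x+\beta'w'$, where $x=p+\beta y$ and $\beta'^2=1-|x|^2$. Let $H'$ be the compression of $H$ to $\mathcal Z$. Since $\mathcal Z$ has codimension less than $2Q$,
$$|\mathrm{tr}H'|\le2Q,\qquad|\mathrm{tr}H'^2-Dh^2|\le4Q .$$
Thus $u_t^\dagger Hu_t=m+\mathrm{Re}(b^\dagger w')+w'^\dagger Bw'$, where $B$ is the traceless part of $\beta'^2H'$ and
$$|m|\le|x|^2+C\zeta^3,\qquad|b|\le2|x|,\qquad\Big|\frac{\mathrm{tr}B^2}N-h^2\Big|\le C(|x|^2+\zeta^3).$$
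Apply Lemma 2 with $\tau^2=h^2/D$, and use (F3) for the shift $m$. The distance of this entry from its ideal law is at most
$$\frac{C(|x|+\zeta^2)}{h^2}+\frac{C(|x|^2+\zeta^3)\sqrt D}{h}.$$
Since $\mathbb E_y|x|^2\le C\zeta^3$, the average of this bound over $y$ is at most $C\zeta/h^2$.

Combining Steps 3 and 4, on $G_t$ the conditional law of the whole answer is within $C(\zeta+\Delta_t)/h^2$ of the ideal law. This bound also holds, trivially, when $\Delta_t>h^2/2$.

**Step 5: Coupling.** At each step, use fresh randomness to couple the true answer maximally, given $\mathcal F_t$, with a sample from the ideal law. Each ideal sample has that fixed law conditionally on the past. The ideal samples are therefore independent of one another and of $\theta^*$. Run a second copy of the optimizer on them.

The probes of the second copy are independent of $\theta^*$, so in that run $\mathbb E\sum_t|a_t|^2\le\kappa Q/D$. Hence the sum exceeds $\zeta^3$ with probability at most $\kappa Q\zeta$.

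If the answers in the two runs first differ at step $t$, their first $t$ probes agree. Then either the sum exceeds $\zeta^3$ in the second run, or $G_t$ holds and the $t$th coupling fails. By (5), the runs differ with probability at most
$$\kappa Q\zeta+CQ\zeta/h^2 .$$

Finally, let $X$ be the $Q\times Q$ Hermitian matrix of ideal answers. Since $\mathbb E\|X\|_F^2=Q^2h^2/D$, we have $\Pr[\|X\|_F>\zeta]\le Q\zeta$. When the runs agree, $X$ is the compression of $K$ to a subspace containing $\psi(\hat\theta)$, so $|L(\hat\theta)|\le\|X\|_F$. Adding the failure probabilities proves the theorem. ∎

### B.3 Proof of Theorem 6

Throughout, $q=\sin r/r\in(0,1)$. We use $q\le e^{-r^2/6}$, which also implies $1-q\ge cr^2$.

**Proof of (a).** For a trigonometric polynomial $G=\sum_\omega\hat G(\omega)e^{i\omega\cdot\theta}$, define the univariate polynomial
$$G^\circ(z)=\sum_\omega\hat G(\omega)\,\mathbb E_\nu[e^{i\omega\cdot\theta}]\,(z/q)^{\|\omega\|_0},$$
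where $\|\omega\|_0$ counts nonzero entries. The map $G\mapsto G^\circ$ is linear, and $G^\circ(q)=\mathbb E_\nu G$. Also,
$$|\mathbb E_\nu e^{\pm i\theta_j}|=q,\qquad|\mathbb E_\nu e^{\pm2i\theta_j}|=q|\cos r|\le q.\tag{6}$$

We claim that $|(L^t)^\circ(z)|\le\|H\|_F^t$ for $t\in\{1,2\}$ and complex $|z|\le1$. Indeed, $L^t$ is the Frobenius inner product of $H^{\otimes t}$ with $(\psi\psi^\dagger)^{\otimes t}$. The latter arises from a matrix of unit Frobenius norm by a sequence of conjugations.

Conjugation by $(e^{-i\theta_jP_j/2})^{\otimes t}$ acts on matrices as $\sum_{|m|\le t}e^{im\theta_j}\Pi_{j,m}$, where the $\Pi_{j,m}$ are mutually orthogonal projections. The angle $\theta_j$ appears in no other factor. So $(L^t)^\circ(z)$ is obtained by replacing this factor, for each $j$, with
$$\Pi_{j,0}+\frac zq\sum_{m\ne0}\mathbb E_\nu[e^{im\theta_j}]\,\Pi_{j,m}.$$
By (6), this operator is a contraction in Frobenius norm. Conjugations by the fixed gates are isometries, so the claim follows.

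Let $\mu$ be the mean of $L$ under uniform initialization, and take $G=(L-\mu)^2$. Since $|\mu|\le\|H\|_F$, we get $|G^\circ|\le4\|H\|_F^2$ on the unit disc. The coefficient $g_j$ of $z^j$ in $G^\circ$ now has two bounds.

- Cauchy's estimate gives $|g_j|\le4\|H\|_F^2$.
- Since $G\ge0$, every Fourier coefficient satisfies $|\hat G(\omega)|\le\hat G(0)=\sigma^2$. Counting frequencies in $\{-2,\dots,2\}^M$ and using (6) gives $|g_j|\le\binom Mj4^j\sigma^2$.

Hence, for every $x\ge0$ and $s\in(0,1]$,
$$\sigma_\nu^2\le G^\circ(q)\le\sigma^2\sum_{j\le x}\binom Mj4^j+\frac{4\|H\|_F^2\,q^x}{1-q}\le\sigma^2s^{-x}e^{4sM}+\frac{4\|H\|_F^2\,q^x}{1-q}.$$
Choose $1/s=8+8M/\ell$ and $x=\ell/(2\log(1/s))$. The first term is at most $\sigma^2e^\ell=\|H\|_F^2e^{-\ell}$. The second is at most $Cr^{-2}\|H\|_F^2e^{-r^2x/6}$. Since $r^2x/6\le\ell$, the result follows. ∎

**Proof of (b).** Use $k$ registers of dimension $k$, each prepared in the uniform superposition. For every register $b$ and basis vector $j$, apply one rotation generated by $I-2|j\rangle\langle j|$ on that register. Up to a global phase, it multiplies $|j\rangle$ by $e^{i\theta_{bj}}$. Let $H$ project on the initial uniform superposition. Then
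$$L=\prod_{b=1}^k|Z_b|^2,\qquad Z_b=\frac1k\sum_{j=1}^ke^{i\theta_{bj}}.$$
Under uniform initialization, $\mathbb E|Z_b|^4\le2/k^2$. Therefore $\sigma^2\le2^k4^{-n}\le2^{-n}$.

On the patch, $\mathbb E|Z_b|^2\ge q^2$. Moreover, $\mathbb E[|Z_1|^2\mid\theta_{11}]$ equals a constant plus $2(k-1)k^{-2}q\cos\theta_{11}$. Since $q\ge\cos r\ge e^{-r^2}$ for $r\le\pi/4$,
$$\sigma_\nu^2\ge\mathrm{Var}\,\mathbb E[L\mid\theta_{11}]\ge q^{4k}k^{-2}\,\mathrm{Var}\cos\theta_{11}\ge c\,r^4k^{-2}e^{-4r^2k}.$$

For the flow, change time by $ds=L\,dt$. Within each register,
$$\frac{d\theta_{bj}}{ds}=-\frac2{k^2|Z_b|^2}\sum_i\sin(\theta_{bj}-\theta_{bi}).$$
The spread $d_b=\max_j\theta_{bj}-\min_j\theta_{bj}$ starts at most $\pi/2$. Using $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we get $\frac{d}{ds}d_b\le-d_b/k$.

At $s=k\log(4k)$, every spread is at most $\pi/(8k)$, so $L\ge\cos^{2k}(\pi/(16k))\ge1/2$. Along the way, $L\ge L(\theta_0)\ge\cos^{2k}r\ge e^{-2r^2k}$. This gives the stated bound on $t=\int ds/L$. ∎

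**Proof of (c).** Put $p=(1-q)/2$ and $\tau=\lfloor pM\rfloor$. Apply one $Y$-rotation to each of $M$ qubits. Then reversibly flip an output qubit if their Hamming weight is at most $\tau$. This takes polynomially many gates and $n=M+O(\log M)$ qubits. Let $H=|1\rangle\langle1|$ on the output qubit. Then
$$L(\theta)=\Pr[S\le\tau],$$
where $S$ is a sum of independent Bernoulli variables with means $p_j=\sin^2(\theta_j/2)$. Clearly $L(0)=1$. Under uniform initialization, Hoeffding's inequality gives
$$\sigma^2\le\mathbb EL=\Pr[\mathrm{Bin}(M,1/2)\le\tau]\le e^{-q^2M/2}.$$

On the patch, the $p_j$ are i.i.d. with mean $p$ and variance $v_1>0$. Put $v_2=\mathbb E[p_j(1-p_j)]>0$, and let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem and the law of large numbers give
$$L-\Phi\left(\frac{\tau-\sum_jp_j}{\sqrt{\sum_jp_j(1-p_j)}}\right)\to0\quad\text{in probability}.$$
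By the central limit theorem, $L$ converges in distribution to $\Phi(\sqrt{v_1/v_2}\,\xi)$, where $\xi$ is standard normal. In particular, $\sigma_\nu^2$ has a positive limit.

For the flow, let $S_{-j}$ be $S$ without its $j$th summand. We have $\partial L/\partial p_j=-\Pr[S_{-j}=\tau]$ and $(dp_j/d\theta_j)^2=p_j(1-p_j)$. A sum of independent Bernoulli variables is unimodal, and $S_{-j}$ takes at most $M$ values. Therefore
$$\Pr[S_{-j}=\tau]\ge\frac{\min\{\Pr[S_{-j}\le\tau],\Pr[S_{-j}\ge\tau]\}}M\ge\frac{L(1-L)}M .$$
If $S'$ is an independent copy of $S$, then
$$\sum_jp_j(1-p_j)=\tfrac12\mathbb E(S-S')^2\ge\Pr[S\le\tau]\Pr[S'>\tau]=L(1-L).$$
Along gradient flow, it follows that
$$\frac{dL}{dt}=|\nabla L|^2\ge\frac{(L(1-L))^3}{M^2}.$$
By the limit law, there is $\delta'=\delta'(r,\delta)>0$ such that $L(\theta_0)\ge\delta'$ with probability at least $1-\delta$ for all large $n$. On this event, the flow reaches $1-\delta$ by time $M^2/(\delta\delta')^3$. ∎
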